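# The Minimal Control that Suppresses Backflow in a Periodic Channel at Large Reynolds Number

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider two-dimensional stationary Navier-Stokes flow with unit flux through a channel of unit period whose walls are smooth graphs. We seek the distributed control of least $L^2$ norm that keeps the velocity in a fixed, sufficiently large box with nonnegative horizontal component. Suppose that the channel is not straight and contains a horizontal strip, of maximal width $\ell>0$. We prove that the minimal norm is asymptotic to $\nu\sqrt{\kappa/\ell^5}$ as the viscosity $\nu$ tends to zero, where $\kappa=270$ if one wall is flat and $\kappa=720$ if neither is. The globally optimal states and rescaled controls converge strongly to explicit piecewise polynomial profiles. The key step shows that, under these constraints, forces of order $\nu$ cannot sustain a jump of vorticity at the free edge of a jet. If the channel contains no horizontal strip, the minimal norm lies between constant multiples of $\nu^{3/5}$ and $\nu^{1/4}$.

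*Mathematics Subject Classifications:* 35Q30, 49J20, 49J45, 76D55.

*Keywords:* Optimal control, Navier-Stokes equations, state constraints, backflow, vanishing viscosity.

## 1. Introduction

This article is concerned with the limit $\nu\to0$ in the state-constrained optimal control problem

$$\begin{cases} \min\ \|u\|_{\mathbf L^2(\Omega)}\\ \text{subject to}\\ -\nu\Delta y+(y\cdot\nabla)y+\nabla p=u+\nu Ge_1 & \text{in }\Omega\\ \operatorname{div}y=0 & \text{in }\Omega\\ y|_\Gamma=0,\qquad \int y_1\,dx_2=1\\ 0\le y_1\le M,\qquad |y_2|\le M & \text{in }\Omega. \end{cases}\tag{$\mathcal P$}$$

Here $\Omega=\{x\in\mathbb T\times\mathbb R: h_-(x_1)<x_2<h_+(x_1)\}$, where $\mathbb T=\mathbb R/\mathbb Z$ and $h_-<h_+$ are smooth. The boundary $\Gamma$ consists of the two walls $\Gamma_\pm$, and $M$ is independent of $\nu$. The pressure $p$ is periodic. The constant $G$, which measures the mean pressure drop, is free and carries no cost. We denote the optimal value by $m(\nu)$.

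De los Reyes and Kunisch [5] used box constraints on the velocity to remove recirculations. They computed, at Reynolds number 1000, the control of minimal norm that achieves this in a channel with a step. Optimality conditions and regularizations for related problems are given in [6], [7]. These results concern a fixed viscosity. They do not determine how large the control must be or what the optimal flow looks like.

For ideal fluids, Hamel and Nadirashvili [10], Drivas and Nualart [8], and Cao, Fan and Zhan [3] proved that steady channel flows are shear flows under assumptions excluding stagnation, islands and reversal, respectively. The selection of Euler flows by a small viscosity goes back to Prandtl and Batchelor [1], with recent rigorous results in [9], [11]. A sign condition on the wall vorticity was used for the unsteady inviscid limit in [4]. Viscous layers of thickness $\nu^{1/3}$ in distorted channels are known from the formal asymptotics of Smith [13]. We are not aware of an earlier determination of the order of $m(\nu)$.

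We solve $(\mathcal P)$ asymptotically whenever $\ell:=\min h_+-\max h_-$ is positive and $M\ge2/\ell$. The result is

$$\lim_{\nu\to0}\frac{m(\nu)}\nu=\sqrt{\frac\kappa{\ell^5}},\qquad \kappa=\begin{cases}270&\text{if exactly one wall is flat,}\\ 720&\text{if neither wall is flat.}\end{cases}\tag{1}$$

In a straight channel $m(\nu)=0$. Thus an arbitrarily shallow groove changes the limit by a fixed amount, and its depth and shape play no role. The optimal flow becomes a quartic jet in the widest horizontal strip, surrounded by fluid at rest. To leading order, the optimal control vanishes in the grooves. The proof requires no uniqueness, symmetry or boundary layer expansion.

The difficulty lies in the lower bound. A Poiseuille flow in the strip, bordered by fluid at rest, satisfies the Euler equations and the Prandtl-Batchelor condition with zero control. What excludes it is entrainment: a free shear layer draws in fluid, and without backflow there is no supply. We prove this for arbitrary $\mathbf L^2$ forces of order $\nu$, for which the vorticity obeys no maximum principle.

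The paper is organized as follows. Sect. 2 contains the a priori estimates, and Sect. 3 identifies the limit flows. In Sect. 4, the condition at a free edge is proved. In Sect. 5, we deduce (1), treat a tracking functional and give bounds for the case $\ell\le0$.

## 2. Problem Statement and A Priori Estimates

We write $\|\cdot\|$ for the $L^2(\Omega)$ norm, $v^\pm=\max(\pm v,0)$, and $\bar v$ for the mean over $x_1$. Integrals without a domain are over $\Omega$ unless the variable indicates otherwise. A pair $(y,u)\in\mathbf H^2(\Omega)\times\mathbf L^2(\Omega)$ is *feasible* if it satisfies the constraints of $(\mathcal P)$ for some $p\in H^1(\Omega)$ and $G\in\mathbb R$.

Let $y=\nabla^\perp\psi=(\partial_2\psi,-\partial_1\psi)$, with $\psi=0$ on $\Gamma_-$ and $\psi=1$ on $\Gamma_+$. We set

$$\omega=\Delta\psi,\qquad q=|\nabla\psi|,\qquad f=\nu^{-1}(-u_2,u_1),\qquad F=1+\|f\|.$$

Outside $\Omega$, we extend $\psi$ by constants and $y,\omega$ by zero.

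We call a solution of the state equations *regular* if $\psi\in C^2(\bar\Omega)\cap H^3(\Omega)$, $y_1>0$ in $\Omega$ and $q\le2M$. For fixed $\nu$, every feasible pair is a limit in $\mathbf H^2\times\mathbf L^2$ of regular ones. To see this, use the coordinates $x_1$ and $z=(x_2-h_-)/(h_+-h_-)$, mollify $\psi$ in $x_1$, take a convex combination with $3z^2-2z^3$, and define $u$ by the equation. It therefore suffices to work with regular pairs in Sects. 2–4. For these, $\omega$ is continuous, $\omega\ge0$ on $\Gamma_-$, and each streamline $\{\psi=s\}$ is a graph $x_2=Y(x_1,s)$.

Let $\zeta\in H^1(\Omega)$ be constant on each wall, and let $[\zeta]=\zeta|_{\Gamma_+}-\zeta|_{\Gamma_-}$. Multiplying the state equation by $\nabla^\perp\zeta$ gives

$$\int(\nabla\omega+f)\cdot\nabla\zeta+G[\zeta]=\frac1\nu\int\omega\,y\cdot\nabla\zeta=-\frac1\nu\int\zeta\,y\cdot\nabla\omega.\tag{2}$$

Since $y\cdot\nabla\psi=0$, the right-hand side vanishes when $\zeta$ is a locally Lipschitz function of $(\psi,\omega)$.

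We shall also use the following standard fact. If $w\in H^1$ is continuous and $O$ is a union of components of $\{w>0\}$, then $w1_O$ is continuous and belongs to $H^1$, with gradient $1_O\nabla w$. For $\zeta=w1_O$ with $w=\pm\omega+\eta(\psi)$, the right-hand side of (2) vanishes again, because $\zeta\,y\cdot\nabla\omega=\pm\frac12y\cdot\nabla\zeta^2$.

**Lemma 2.1:** *For $0<\sigma<1/2$ and a constant $C=C(\Omega,M)$,*

$$\|\omega\|^2=G+\nu^{-1}(u,y),\qquad \|\omega\|^2+|G|\le CF,\tag{3}$$

$$\|\nabla\omega\|_{L^2(\sigma<\psi<1-\sigma)}\le C(F+\sqrt F/\sigma),\qquad \|\nabla\omega^-\|_{L^2(\psi<1/2)}\le CF.\tag{4}$$

*Proof:* The identity in (3) is (2) with $\zeta=\psi$. If $\eta:[0,1]\to[0,1]$ is Lipschitz and vanishes at both ends, the choice $\zeta=\eta(\psi)^2\omega$ yields

$$\|\eta(\psi)\nabla\omega\|\le C(F+\|\eta'\|_\infty\|\omega\|).$$

Taking $\eta(s)=s(1-s)$ and then $\zeta=\int_0^\psi\eta$, we get $|G|\le C(F+\|\omega\|)$. This proves (3) and the first estimate in (4). The second follows in the same way from $\zeta=(1-\psi)^2\omega^-$, which vanishes on $\Gamma$. □

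By (3), Stokes regularity and the direct method, $(\mathcal P)$ has a solution whenever it has a feasible pair.

The next lemma is a viscous, quantitative version of the argument of [3], which compares streamlines with their horizontal averages.

**Lemma 2.2:** *We have $\|y_2\|^2\le C\nu^{1/5}F^{1/2}$.*

*Proof:* We may assume that $\nu^{1/5}F^{1/2}$ is small. Note that

$$\omega y_1=-\partial_1(y_1y_2)+\tfrac12\partial_2(y_1^2-y_2^2),\qquad \omega y_2=\partial_2(y_1y_2)+\tfrac12\partial_1(y_1^2-y_2^2).\tag{5}$$

Hence $\int\omega y_1x_2=\frac12\int(y_2^2-y_1^2)$, and $-\int\omega y_1\eta(\psi)=\frac12\int\eta'(\psi)y_1q^2$ for Lipschitz $\eta$.

In the coordinates $(x_1,s)$ with $s=\psi$, we have $y_1\,dx=dx_1ds$ and $\bar Y'=\overline{1/y_1}$. Jensen's inequality gives $\bar Y'\,\overline{q^2}\ge\overline{y_1}$. Approximating $\eta=\bar Y$ by truncations, we obtain

$$\tfrac12\|y_2\|^2\le\int\omega\,y_1D(x_1,\psi),\qquad D=Y-\bar Y.$$

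Let $D_\sigma$ be the piecewise linear interpolant of $D$ in $s$ on a uniform grid of size $\sigma$, with the values at the first two and last two nodes replaced by zero. Since $D$ is bounded and has bounded variation in $s$, we have $\iint|D-D_\sigma|^2\,dx_1ds\le C\sigma$.

The function $\zeta(x)=\int_0^{x_1}D_\sigma(\xi,\psi(x))\,d\xi$ is periodic and supported in $\{\sigma\le\psi\le1-\sigma\}$. It satisfies $|\nabla\zeta|\le C/\sigma$ and $y\cdot\nabla\zeta=y_1D_\sigma$. From (2)–(4),

$$\|y_2\|^2\le C\sqrt{F\sigma}+C\nu\sigma^{-1}(F+\sqrt F/\sigma).$$

Choosing $\sigma$ comparable to $\nu^{2/5}$ finishes the proof. □

## 3. Limit Flows

When $\ell>0$, we put $I=(\max h_-,\min h_+)$ and $\Sigma=\mathbb T\times I$.

**Theorem 3.1:** *Let $\nu_n\to0$, and let $(y^n,u^n)$ be feasible with $\|u^n\|\le C\nu_n$. Then $\ell>0$ and, along a subsequence,*

$$G_n\to G,\qquad u^n/\nu_n\rightharpoonup g\ \text{ in }\mathbf L^2(\Omega),\qquad y^n\to U(x_2)e_1\ \text{ in }\mathbf H^1(\Omega).$$

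*Here $U\in H^1(\mathbb R)$, $0\le U\le M$ and $\int U\,dx_2=1$. The smallest interval $[b_-,b_+]$ containing the support of $U$ lies in $\bar I$. Moreover, $U\in H^2(b_-,b_+)$ and*

$$U''+G=-\bar g_1\quad\text{a.e. in }\{U>0\}.\tag{6}$$

*Proof:* Since $\|\nabla y\|=\|\omega\|$, Lemma 2.1 gives a subsequence with the stated limits, at first weakly in $\mathbf H^1$. By Lemma 2.2, the extended stream functions converge uniformly to a function $\Psi(x_2)$. It vanishes for $x_2\le\max h_-$ and equals one for $x_2\ge\min h_+$. Set $U=\Psi'$.

By (4), $\omega_n\rightharpoonup U'$ in $H^1_{\rm loc}(\mathbb T\times(b_-,b_+))$. For $\eta\in C_c(0,1)$, we use $\zeta=\int_0^{\psi_n}\eta$ in (2) and pass to the limit:

$$\int\eta(\Psi)\,U\,(U''+\bar g_1+G)\,dx_2=0.$$

This proves (6). Since $U''=0$ a.e. on $\{U=0\}$, it follows that $U\in H^2(b_-,b_+)$. Finally, (3) and (6) give

$$\|\omega_n\|^2\to G+\int\bar g_1U\,dx_2=\int(U')^2\,dx_2,$$

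so the convergence is strong. □

## 4. Free Edge Condition

Equation (6) places no restriction on the one-sided derivatives $U'(b_\pm)$. The missing condition is supplied next.

**Theorem 4.1:** *In the setting of Theorem 3.1, $U'(b_-)=0$ unless $h_-\equiv b_-$, and $U'(b_+)=0$ unless $h_+\equiv b_+$.*

By reflection it suffices to consider $b_-$. Throughout this section we suppose that

$$a:=U'(b_-)>0,\qquad h_-\not\equiv b_-,$$

and we derive a contradiction. The index $n$ is omitted and is always taken large. Constants $C$ may depend on $\Omega$, $M$, $a$ and $\sup_nF$. We use the notation

$$B_s=\{s\le\psi\le2s\},\qquad P(s)=\sqrt s+\int_{\psi<s}\omega^2.$$

The function $P$ is continuous, increasing and bounded by $C$ on $(0,1]$.

### 4.1. Estimates near the edge

**Lemma 4.2:** *For $0<s\le1/2$,*

$$\int_{\psi<s}q^2\le Cs\sqrt{P(s)},\qquad \int_{\psi<s}\omega^-q^2+s\int_{\psi<s/2}(\omega^-)^2\le Cs^{3/2}P(s)^{1/4},\tag{7}$$

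$$\int_{\psi<s}|\omega|q^2\le CsP(s),\qquad P(s)\le C\sqrt s+\frac1s\int_{B_s}\omega q^2.\tag{8}$$

*If $s\le1/6$ and $T$ is an interval of length $\varepsilon$, then*

$$\int_{B_s\cap\{\omega\in T\}}|\nabla\omega|^2\le C\varepsilon P(3s)/s+C.\tag{9}$$

*If $v\in H^1(\Omega)$ vanishes where $\psi>s$, then*

$$\int v^2(s+\psi)\,\omega+\frac12\int v^2q^2\le8s^2\|\nabla v\|^2.\tag{10}$$

*Proof:* Multiply $\Delta\psi=\omega$ by $(s-\psi)^+$, by $(s-\psi)^+\omega^-$ and by $v^2(s+\psi)$, and integrate by parts. No boundary terms occur, since $\nabla\psi=0$ on $\Gamma$. Together with (4), this gives (7) and (10).

Let $0\le\eta\le1$ be Lipschitz and supported in $[0,2s]$. From (2) with $\zeta=\int_0^\psi\eta$, and from (7),

$$\Big|\int\eta(\psi)\omega^2+\int\eta'(\psi)\omega q^2\Big|\le C\sqrt s.$$

The choices $\eta=(1-\psi/s)^+$ and $\eta=\min(1,(2-\psi/s)^+)$, combined with (7), yield (8).

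For (9), let $S''=1_T$ and $S(0)=S'(0)=0$. Let $\eta$ be a smooth cut-off at scale $s$, equal to one on $[s,2s]$ and supported in $(s/2,3s)$. Taking $\zeta=\eta(\psi)S'(\omega)$, we find

$$\int\eta S''\,(|\nabla\omega|^2+f\cdot\nabla\omega)=\int S\,(\eta'\omega+\eta''q^2)-\int S'\eta'f\cdot\nabla\psi.$$

Since $|S'|\le\varepsilon$ and $|S|\le\varepsilon|\omega|$, the right-hand side is at most $C\varepsilon P(3s)/s$ by (7) and (8). □

### 4.2. Transport of vorticity

We say that a set *crosses* $B_s$ if it contains a path in $B_s$ joining its two boundary streamlines.

**Lemma 4.3:** *Let $0<\varepsilon\le\min(1,a/8)$. There is $K\ge1$ such that, for every sufficiently small $s_0$ and all large $n$, the following holds. If $s\le s_0/2$ and*

$$s^2\ge K\nu P(3s),\tag{11}$$

*then $\{|\omega-a|>4\varepsilon\}$ does not cross $B_s$.*

*Proof:* We first prove two assertions for a threshold $t\ge a/2$.

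*(i) If $s\le1/6$ satisfies (11), the sets $\{\omega<t\}$ and $\{\omega>t+\varepsilon\}$ do not both cross $B_s$.*

Otherwise they contain two disjoint simple piecewise $C^1$ crossing arcs. Let $R$ be one of the two regions into which these arcs cut $B_s$. Choose standard bump functions $\eta$ on $(s,2s)$ and $\lambda$ on $(t,t+\varepsilon)$, with integrals $s/2$ and $\varepsilon/2$. Then $\zeta=\eta(\psi)\lambda(\omega)1_R$ belongs to $H^1_0(\Omega)$.

A primitive of $\lambda$, evaluated at $\omega$, is constant near each arc, and the two constants differ by $\varepsilon/2$. The divergence theorem therefore gives $|\int\zeta\,y\cdot\nabla\omega|=\varepsilon s/4$. By (8) and (9), the left-hand side of (2) is at most $C_\varepsilon P(3s)/s$ in modulus. This contradicts (11) if $K$ is large.

*(ii) Let $s\le s_0/2$, and let $B,B'$ be the bands $B_s,B_{s_0}$ in either order. Then $\{\omega>t\}$ crosses $B$, or $\{\omega<t+\varepsilon\}$ crosses $B'$.*

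Suppose not, and let $\hat\omega$ be the truncation of $\omega$ to $[t,t+\varepsilon]$. Define $\zeta=\hat\omega$ between the bands. Set $\zeta=\hat\omega$ also on those components of $B\cap\{\omega>t\}$ that meet the side of $B$ facing $B'$, and set $\zeta=t$ on the rest of $B$ and beyond it. Proceed likewise in $B'$, with the set $\{\omega<t+\varepsilon\}$ and the value $t+\varepsilon$.

Then $\zeta\in H^1(\Omega)$ and $|[\zeta]|=\varepsilon$. Almost everywhere on $\{\nabla\zeta\ne0\}$ we have $\zeta=\omega\ge a/2$ and $\psi\le2s_0$. Hence the right-hand side of (2) vanishes, and $\|\nabla\zeta\|\le C$. It follows that

$$\varepsilon=\Big|\int\partial_2\zeta\Big|\le C\sqrt{P(2s_0)}.$$

This is false for small $s_0$ and large $n$, because $\omega$ converges strongly in $L^2(\Omega)$ to $U'$.

Now take $s_0$ so small that $|U'-a|<\varepsilon/2$ on $J=\{s_0/2\le\Psi\le3s_0\}$. On $\mathbb T\times J$, the difference $\omega-U'$ is bounded in $H^1$ and tends to zero in $L^2$. Thus $\int_{\mathbb T}\sup_J|\omega-U'|^2dx_1\to0$, and $|\omega-a|<\varepsilon$ on some vertical segment crossing $B_{s_0}$.

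For large $n$, the level $s_0$ satisfies (11). By (i), $\{\omega<a-2\varepsilon\}$ does not cross $B_{s_0}$. By (ii), $\{\omega>a-3\varepsilon\}$ crosses $B_s$. By (i) again, $\{\omega<a-4\varepsilon\}$ does not cross $B_s$. The set $\{\omega>a+4\varepsilon\}$ is treated symmetrically. □

We assume from now on that $s_0\le\min(\varepsilon^2,1/100)$. Let $s_*$ be the least number such that (11) holds on $[s_*,s_0]$. Then

$$s_*^2=K\nu P(3s_*),\qquad \nu^{2/3}\le s_*\le C\sqrt{K\nu}.\tag{12}$$

**Lemma 4.4:** *Let $2s_*\le s\le s_0/4$ and $N_s=B_s\cap\{\omega\notin[a/4,2a]\}$. With $C$ independent of $\varepsilon$ and $s_0$,*

$$|N_s|\le Cs,\qquad \int_{N_s}(1+\omega^+)q^2\le Cs^{3/2},\tag{13}$$

$$|B_s|+\frac1s\int_{B_s}q^2\le CP(2s),\qquad \int_{B_s}|\nabla\omega|^2\le C\varepsilon P(3s)/s.\tag{14}$$

*For $2<r<\infty$, with $C_r$ depending also on $s_0$,*

$$\int_{B_s}q^4\le C_r\,s^{2-1/r}P(2s).\tag{15}$$

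*Proof:* Let $E_s$ be the union of the components of $\{|\omega-a|>4\varepsilon\}$ that meet $B_s$. By Lemma 4.3, $E_s\subset\{s/2<\psi<4s\}$. Let $E$ be the union of these sets over $2s_*\le s\le s_0/4$. Testing (2) with

$$\phi=\big((\omega-a-4\varepsilon)^+-(a-4\varepsilon-\omega)^+\big)1_E\in H_0^1(\Omega)$$

gives $\|\nabla\phi\|^2=\int_E|\nabla\omega|^2\le\|f\|^2$. Together with (9) and $s\le\varepsilon^2$, this proves the second estimate in (14).

Let $v=\lambda(\omega)1_{E_s}$, where $\lambda$ vanishes on $[a/2,3a/2]$, equals one outside $(a/4,2a)$, and is linear in between. Then $\|\nabla v\|\le C$. Since $\omega\ge a/4$ on the support of $v(1-v)$, inequality (10) gives $\|v(1-v)\|^2\le Cs$. Consequently $\|\nabla(3v^2-2v^3)\|_{L^1}\le C\sqrt s$. The embedding $W_0^{1,1}\subset L^2$ and the bound $v\le v(1-v)+3v^2-2v^3$ yield $\|v\|^2\le Cs$.

Using (10) once more,

$$\int v^2q^2\le Cs^2+Cs\int v^2\omega^-\le Cs^{3/2}.$$

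The same inequality for $(\omega-3a/2)^+1_{E_s}$ gives $\int_{B_s\cap\{\omega>2a\}}\omega q^2\le Cs^2$. This proves (13). The first estimate in (14) follows from (13) and (8).

For (15) we use the inequality of Glaeser type (cf. [12])

$$q^2\le C\psi\,\mathcal M\omega,$$

where $\mathcal M$ is the Hardy-Littlewood maximal operator. To verify it, split $\psi$ on the disc of radius $\rho$ about $x$ into a nonnegative harmonic function and a Green potential. This gives $q(x)\le C(\psi(x)/\rho+\rho\,\mathcal M\omega(x))$, and we optimize in $\rho$.

Now split $\omega$ into three parts. The part on $\{\psi<s\}$ has squared $L^2$ norm at most $P(s)$. The part on $\{s\le\psi\le1/2\}$ is bounded in $L^r$, by the bound on $\phi$, by (4) and by Sobolev's inequality. The remaining part is bounded in $L^2$ and supported at distance at least $1/(8M)$ from $B_s$. Therefore

$$\int_{B_s}(\mathcal M\omega)^2\le CP(s)+C_r|B_s|^{1-2/r},$$

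and (15) follows from (14) and $P(2s)\ge\sqrt s$. □

### 4.3. Thickness of the viscous layer

We next show that $s_*$ is essentially $\nu^{2/3}$. The argument adapts Caffarelli's estimate for the measure of a free boundary [2].

**Lemma 4.5:** *Let $0<\gamma\le1/20$. The parameters $\varepsilon$ and $s_0$ can be chosen so that, for large $n$,*

$$P(s)\le C_\gamma s^{1/2-\gamma}\quad\text{for }\nu^{-\gamma}s_*\le s\le1,\qquad s_*\le C_\gamma\nu^{2/3-\gamma}.$$

*Proof:* Let $\varepsilon=\beta^4$, with $\beta\le1/2$ small and to be chosen. Fix $s\in[\nu^{-\gamma}s_*,s_0/8]$ and put

$$\Pi(s)=\int_s^1P(\sigma)\sigma^{-3/2}d\sigma,\qquad \Phi=\sqrt{q^2+s}-\sqrt s\le\frac{q^2}{2\sqrt s}.$$

Differentiating and using $|D^2\psi|^2\ge\omega^2/2$, we get

$$\Delta\Phi\ge\frac{s\,\omega^2}{2(q^2+s)^{3/2}}-\min(1,q/\sqrt s)\,|\nabla\omega|.$$

Let $\Theta(\psi)=(\psi/(\psi+s))^\beta$ for $4s_*\le\psi\le s_0/4$, cut off smoothly to zero in $B_{2s_*}$ and $B_{s_0/4}$. Multiplying by $\Theta$ yields

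$$\int\frac{\Theta\,s\,\omega^2}{2(q^2+s)^{3/2}}\le\int\Theta\min(1,q/\sqrt s)|\nabla\omega|+\int\Phi\,(\Theta'\omega+\Theta''q^2).\tag{16}$$

Consider the first integral on the right. By (14), a band $B_\sigma$ contributes at most $C\sqrt\varepsilon P(3\sigma)/\sqrt\sigma$ if $\sigma\ge s$, and at most $C\sqrt\varepsilon(\sigma/s)^\beta P(3s)/\sqrt s$ if $\sigma<s$. The dyadic sum is bounded by $C\beta^{-1}\sqrt\varepsilon\,\Pi=C\beta\Pi$.

In the last integral, $B_{s_0/4}$ contributes at most a constant depending on $s_0$. By (8) and (15), $B_{2s_*}$ contributes at most

$$C_r\nu^{\gamma\beta}s_*^{-1/r}P(s)/\sqrt s.$$

By (12), this is less than $\beta\Pi$ when $r>1/(\gamma\beta)$ and $n$ is large.

Between these two bands we have $\Theta'=\beta s\Theta/(\psi(\psi+s))$ and $\Theta''\le-\Theta'/(2\psi)$. Moreover, $\Phi\le2\psi\omega/\sqrt s$ wherever $q^2<4\psi\omega$. Hence

$$\Phi\,(\Theta'\omega+\Theta''q^2)\le\frac{2\beta\omega^2}{\sqrt{\psi+s}}-\frac{\Phi\,\Theta'q^2}{4\psi}.$$

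The integral of the first term is at most $C\beta\Pi$. We move the second term to the left of (16). On $B_s\setminus N_s$, with $z=q^2/s$, the integrand on the left is then at least

$$\frac1{C\sqrt s}\Big((1+z)^{-3/2}+\beta z\big(\sqrt{1+z}-1\big)\Big)\ge\frac{\beta^{5/6}z}{C\sqrt s}.$$

The last inequality follows by distinguishing the cases $z\le\beta^{-1/3}$ and $z>\beta^{-1/3}$.

By (8) and (13), $P(s)\le C\sqrt s+C\int_{B_s\setminus N_s}z$. Altogether,

$$-s\Pi'(s)=P(s)/\sqrt s\le C(\beta,s_0)+C\beta^{1/6}\Pi(s),$$

where the last constant $C$ is independent of $\beta$ and $s_0$. Choose $\beta$ with $C\beta^{1/6}\le\gamma$. Gronwall's lemma gives the bound on $P$. Finally, (12) implies $s_*^2\le C_\gamma\nu^{1-\gamma}(\nu^{-\gamma}s_*)^{1/2}$, which is the bound on $s_*$. □

For the rest of the section, constants may depend on $\gamma$, and we set

$$c=\nu^{2/3-3\gamma},\qquad \delta=\sqrt c,\qquad k=\frac a{4c}.$$

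We write $A\lesssim B$ if $A\le C\nu^{-L\gamma}B$, with an exponent $L$ independent of $\gamma$. Lemmas 4.3–4.5 apply to all levels between $c/8$ and $s_0/4$, and

$$P(8c)\lesssim\delta,\qquad c/\nu\lesssim1/\delta.\tag{17}$$

**Lemma 4.6:** *For each $z<b_-$ and large $n$, we have $\psi\le c/4$ on $\{x_2\le z\}$.*

*Proof:* Suppose that $\psi\le\sigma$ on $\{x_2\le z'\}$, where $\sigma\ge c/4$ is small. Let $w=(\psi-c/8)^+$ and $\rho=\sigma^{1/20}$. Let $\chi(x_2)$ be the cut-off that decreases linearly from one to zero on $[z'-\rho,z']$.

By (13), (7) and Lemma 4.5, the set $A=\{c/8\le\psi\le\sigma\}$ satisfies $|A|\le C\sigma^{1/2-\gamma}$ and $\int_A\omega^-\le C\sigma^{3/4}$. Multiplying $\Delta\psi=\omega$ by $\chi^2w$, we obtain

$$\|\chi\nabla w\|^2\le C\sigma^{7/4},\qquad \int\chi|\nabla w|\le C\sigma^{11/10}.$$

Let $\psi=\sigma'$ at a point with $x_2\le z'-2\rho$. Every streamline with level in $(c/8,\sigma')$ passes below that point, and thus has length at least $\rho$ in $\{\chi=1\}$. The coarea formula gives

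$$\sigma'\le c/8+C\sigma^{21/20}\le3\sigma/4.$$

We start from $z'=b_-$, where $\sigma$ can be chosen to tend to zero with $\nu$, and iterate until $\sigma<c/4$. The total decrease of $z'$ is a geometric sum that tends to zero. □

### 4.4. Entrainment

The next lemma replaces the minimum principle for $\omega-k\psi$. It shows that fluid of small vorticity carries little flux.

**Lemma 4.7:** *There is a nonnegative function $\mu$ on $\mathbb T$ such that*

$$k\psi\le\omega^++\mu(x_1)\ \text{ on }\{\psi\le c\},\qquad \int_{\mathbb T}\mu\lesssim\delta^{1/96}.\tag{18}$$

*Moreover, for each $z<b_-$, the function $Z=\min(\omega,k\psi)$ satisfies*

$$\int_{\Omega\cap\{x_2<z\}}\big(|\nabla Z|^2+kZ^2\big)\lesssim\delta^{-23/24}.\tag{19}$$

*Proof:* Let $O$ be the union of the components of $\{\omega<k\psi\}$ that meet $\{\psi\le c\}$. Since $k\psi\le a/2$ on $B_c$, Lemma 4.3 shows that $O\subset\{\psi<2c\}$. Since $\omega\ge0$ on $\Gamma_-$, we have $W=(k\psi-\omega)1_O\in H_0^1(\Omega)$. In this proof we put $Z=k\psi-W$, which agrees with $\min(\omega,k\psi)$ on $\{\psi\le c\}$.

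By (14) and the coarea formula, some streamline $\{\psi=c'\}$ with $c/2\le c'\le c$ has length $\lesssim1$. Define

$$d=\delta^{5/6},\qquad \theta=\big(1-\operatorname{dist}(x,\{\psi\ge c'\})/d\big)^+,\qquad A=\{\theta>0,\ \psi\le2c\}.$$

Then $|A|\lesssim d$, and (7) gives $\|\omega^-\|_{L^2(A)}\lesssim\delta^{5/8}$. Multiplying $\Delta\psi=\omega$ by $\theta^2(c-\psi)^+$, we also find

$$\int_{\psi<c}\theta^2q^2\le2c\int_A|\omega|+4c^2|A|/d^2\lesssim c\,\delta^{11/12}.\tag{20}$$

Equation (2) with $\zeta=W$ reads $-\int\nabla Z\cdot\nabla W=\int f\cdot\nabla W$. The integrand on the left has the two expressions

$$-\nabla Z\cdot\nabla W=|\nabla W|^2-k\nabla\psi\cdot\nabla W=|\nabla Z|^2-k\nabla\psi\cdot\nabla Z.$$

We use them with the weights $\theta^2$ and $1-\theta^2$, respectively, and integrate by parts:

$$\begin{aligned}\int f\cdot\nabla W={}&\int\theta^2\big(|\nabla W|^2+kW\omega\big)+\int(1-\theta^2)\big(|\nabla Z|^2+kZ\omega\big)\\ &+k\int(W-Z)\,\nabla\theta^2\cdot\nabla\psi.\end{aligned}$$

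Where $\theta<1$ we have $Z\omega\ge Z^2$. Hence

$$\mathcal E:=\int\theta^2|\nabla W|^2+\int(1-\theta^2)\big(|\nabla Z|^2+kZ^2\big)$$

satisfies

$$\mathcal E\le C\|\nabla W\|+k\int_AW\omega^-+\frac{2k}d\int_{A\cap\{\psi<c\}}|W-Z|\,\theta q.$$

On $A$, both $|W|$ and $|Z|$ are bounded by $a+\omega^-$, whose $L^2(A)$ norm is $\lesssim\delta^{5/12}$. Using (20), each of the last two terms is $\lesssim\delta^{-23/24}$. Furthermore,

$$\|\nabla W\|^2\le2\mathcal E+2k^2\int_{\psi<c}q^2\lesssim\mathcal E+\delta^{-3/2}.$$

Thus $\mathcal E\lesssim\delta^{-23/24}$. By Lemma 4.6, $\theta=0$ on $\{x_2<z\}$ for large $n$, and (19) follows.

Let $d'=\delta^{47/48}$. For each $x_1$, let $\Lambda$ be the vertical segment from $Y(x_1,c')-d'$ to $Y(x_1,2c)$, and let $\Lambda'$ be its lower part of length $d'$. With $W$ extended by zero, put

$$\mu(x_1)=\int_\Lambda|\partial_2W|\,dx_2+\frac1{d'}\int_{\Lambda'}|\omega|\,dx_2.$$

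We have $k\psi\le\omega+W$ on $\{\psi\le c\}$, and $W=0$ at the top of $\Lambda$. This gives the pointwise bound in (18) on $\Lambda\cap\{\psi\le c\}$. Below $\Lambda$, the monotonicity of $\psi$ in $x_2$ gives $k\psi\le\min_{\Lambda'}k\psi\le\mu$.

The union of the segments has area $\lesssim d'$, and $\theta\ge1/2$ on it. Therefore

$$\int_{\mathbb T}\mu\lesssim\sqrt{d'\mathcal E}+\sqrt{\delta/d'}\lesssim\delta^{1/96}.\qquad\square$$

*Proof of Theorem 4.1:* Since $h_-\not\equiv b_-$, the line $x_2=b_-$ contains a point of $\Omega$. Fix a cut-off $\chi=\chi_1(x_1)\chi_2(x_2)\in C_c^\infty(\Omega)$ that equals one on a square $Q$ centered at this point.

Let $t=\delta^{1/120}$, and let $O'$ be the union of the components of $\{\omega<4t\}$ that meet $\{\psi\le c/2\}$. By Lemma 4.3, $O'\subset\{\psi<c\}$. Define $S$ by $S''=(3t)^{-1}1_{(t,4t)}$ and $S=0$ on $[4t,\infty)$. Then

$$S(\omega)=\tfrac52t-\omega+R(\omega),\qquad 0\le R(\omega)\le\omega1_{\{\omega>t\}}.\tag{21}$$

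Put $\tilde S=S(\omega)1_{O'}$. We take $\zeta=\chi^2S'(\omega)1_{O'}$ in (2) and integrate $\nabla\tilde S\cdot\nabla\chi^2$ by parts. This gives

$$\mathcal D:=\int_{O'\cap\{\omega>t\}}\chi^2|\nabla\omega|^2\le C+\frac{Ct}\nu\Big|\int\tilde S\,y\cdot\nabla\chi^2\Big|.\tag{22}$$

We claim that the last integral is $\lesssim t^2c$.

*Horizontal part.* By (18), $k\psi\le4t+\mu$ on $O'$. Since $y_1=\partial_2\psi\ge0$, it follows that $\int_{O'}y_1\lesssim tc$. Also $\tilde S\le4t+\omega^-1_{\{\omega^->t\}}$. By (7), with all integrals restricted to $\{\psi<c\}$,

$$\int_{\omega^->t}\omega^-q\le\Big(\int\omega^-q^2\Big)^{1/2}\Big(\frac1t\int(\omega^-)^2\Big)^{1/2}\lesssim c\,\delta^{1/4}t^{-1/2}.$$

Hence $\int\tilde Sy_1\lesssim t^2c$.

*Vertical part.* On the part of the support of $\partial_2\chi$ above $b_-$, we have $\psi>c$ and $\tilde S=0$. Let $\varphi=1_{\{x_2<b_-\}}\partial_2\chi^2$, which is smooth. On its support, Lemma 4.6 gives $\psi\le c/4$, so $\tilde S=S(\omega)$ there.

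For the first two terms of (21), we obtain from (18), (5) and (7)

$$t\Big|\int y_2\varphi\Big|=t\Big|\int\psi\,\partial_1\varphi\Big|\lesssim t^2c,\qquad \Big|\int\omega y_2\varphi\Big|\le C\int_{\psi<c}q^2\lesssim c\sqrt\delta.$$

For the third, we estimate $\int\omega q$ over $\{\omega>t\}\cap\operatorname{supp}\varphi$. Where $\omega>k\psi$ we have $q=|\nabla Z|/k$, and (19) bounds the contribution by $\lesssim c\,\delta^{1/48}$. Where $t<\omega\le k\psi$ we have $\omega=Z$, and (8) and (19) bound the contribution by

$$\Big(\int_{\psi<c}|\omega|q^2\Big)^{1/2}\Big(\frac1t\int_{\operatorname{supp}\varphi}Z^2\Big)^{1/2}\lesssim c\,\delta^{1/48}t^{-1/2}=t^2c.$$

This proves the claim. By (22) and (17), $\mathcal D\lesssim t^3/\delta$.

Now let $v=\chi\lambda(\omega)1_{O'}$, where $\lambda$ is the hat function on $[t,4t]$ with $\lambda(2t)=1$. Then

$$\|\nabla v\|^2\le C(1+\mathcal D/t^2)\lesssim t/\delta.$$

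Since $\omega\ge t$ and $\psi\le c$ on the support of $v$, inequality (10) gives $\|v\|^2\le8ct^{-1}\|\nabla v\|^2\lesssim\delta$. Consequently,

$$\int|\partial_2(v^2)|\lesssim\sqrt t\le\nu^{1/960}.\tag{23}$$

On the other hand, $\psi\le c/4$ in the lowest quarter of $Q$, and the set where $\omega\ge t$ has area at most $P(c)/t^2\to0$ there. Thus at least half of the vertical segments of $Q$ contain a point of $O'$ with $\omega<t$, at which $v=0$. The upper end of such a segment is not in $O'$. Moving upward, we therefore reach a point of $O'$ with $\omega=2t$, at which $v=1$.

The left-hand side of (23) is thus at least half the side length of $Q$. For sufficiently small $\gamma$, this contradicts (23) as $\nu\to0$. □

## 5. Optimal Controls

Let $\ell>0$. For $x_2\in I$, let $\ell\tau$ be the distance from the flat wall if exactly one wall is flat, and from the lower end of $I$ otherwise. We define the following quantities, extending $U_*$ and $g_*$ by zero outside $I$.

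| | $\kappa$ | $\ell\,U_*$ | $\ell^3g_*$ | $\ell^3G_*$ |
|---|---|---|---|---|
| neither wall flat | $720$ | $30\tau^2(1-\tau)^2$ | $-60(1-6\tau+6\tau^2)$ | $0$ |
| exactly one wall flat | $270$ | $\frac{15}4\tau(1-\tau)^2(2+3\tau)$ | $45\tau(2-3\tau)$ | $\frac{15}2$ |

In both cases $0\le U_*<2/\ell$, $\int_IU_*=1$ and $\int_Ig_*^2=\kappa/\ell^5$, and $U_*''+G_*=-g_*$ in $I$.

**Theorem 5.1:** *Let $\ell>0$ and $M\ge2/\ell$, and suppose that at least one wall is not flat. Then $m(\nu)/\nu\to\sqrt{\kappa/\ell^5}$ as $\nu\to0$. Every family of feasible pairs with $\|u^\nu\|=m(\nu)+o(\nu)$ satisfies*

$$y^\nu\to U_*e_1\ \text{ in }\mathbf H^1(\Omega),\qquad u^\nu/\nu\to g_*e_1\ \text{ in }\mathbf L^2(\Omega).$$

*Proof: Upper bound.* If neither wall is flat, the pair $(U_*e_1,\nu g_*e_1)$ is feasible for every $\nu$.

Suppose next that $\Gamma_+$ is flat, the other case being symmetric. The mean pressure gradient must now be balanced in the resting fluid at no cost. For $\xi\in C_c^\infty(\Sigma)$ and $\pi\in H^1(\Omega)$, take

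$$y=U_*e_1+\nu\nabla^\perp(U_*\xi),\qquad p=\nu\pi,\qquad G=G_*.$$

This state satisfies the constraints for small $\nu$, and its control is

$$u/\nu=g_*e_1-G_*1_{\Omega\setminus\Sigma}e_1+U_*^2\nabla^\perp\partial_1\xi+\nabla\pi+O(\nu).$$

It suffices to show that $1_{\Omega\setminus\Sigma}e_1$ lies in the $\mathbf L^2$ closure of the fields $U_*^2\nabla^\perp\partial_1\xi+\nabla\pi$.

A field orthogonal to all of them has the form $\nabla^\perp\zeta$, with $\zeta\in H^1(\Omega)$ and $\zeta=0$ on $\Gamma_-$. In $\Sigma$, the function $\tilde\zeta=\zeta-\bar\zeta$ solves $\operatorname{div}(U_*^2\nabla\tilde\zeta)=0$. For cut-offs $\chi(x_2)$ supported in $I$, this implies

$$\int U_*^2\chi^2|\nabla\tilde\zeta|^2\le4\int U_*^2(\chi')^2\tilde\zeta^2.$$

Since $U_*\le C\operatorname{dist}(x_2,\partial I)$, the right-hand side tends to zero for standard cut-offs $\chi\to1$. Hence $\zeta$ is independent of $x_1$ in $\Sigma$.

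Let $j$ be its constant trace on $x_2=\max h_-$. For a.e. $x_1$,

$$j^2\le(\max h_--h_-(x_1))\int|\partial_2\zeta|^2dx_2.$$

The function $1/(\max h_--h_-)$ is not integrable, so $j=0$. Therefore $\int_{\Omega\setminus\Sigma}e_1\cdot\nabla^\perp\zeta=j=0$, as required. We conclude that $\limsup m(\nu)/\nu\le\sqrt{\kappa/\ell^5}$.

*Lower bound and convergence.* Apply Theorem 3.1 to any sequence from the given family. Let $J_i$ be the components of $\{U>0\}$ and $\ell_i$ their lengths, so that $\sum\ell_i\le\ell$. At an endpoint of $J_i$ inside $(b_-,b_+)$ we have $U'=0$, because $U$ is nonnegative and of class $C^1$. By Theorem 4.1, $U'$ also vanishes at every other endpoint that does not lie on a flat wall.

Let $r$ be the distance from an endpoint of $J_i$, chosen on the side of the flat wall if there is one. Define

$$\varphi_i=\tfrac12r^2-\tfrac12\ell_ir+\tfrac1{12}\ell_i^2\quad(\kappa=720),\qquad \varphi_i=\tfrac12r^2-\tfrac13\ell_ir\quad(\kappa=270).$$

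Then $\varphi_i''=1$, $\int_{J_i}\varphi_i=0$ and $\int_{J_i}\varphi_i^2=\ell_i^5/\kappa$. Moreover, $U'\varphi_i=0$ at both endpoints. Integrating by parts and using (6),

$$1=\sum_i\int_{J_i}(U''+G)\varphi_i=-\sum_i\int_{J_i}\bar g_1\varphi_i\le\|g\|\Big(\sum_i\frac{\ell_i^5}\kappa\Big)^{1/2}\le\|g\|\sqrt{\frac{\ell^5}\kappa}.$$

Together with weak lower semicontinuity and the upper bound, this proves (1) and forces equality throughout. Thus $\{U>0\}=I$ and $g=g_*e_1$. The norms of $u^\nu/\nu$ converge to $\|g\|$, so the convergence of the controls is strong.

By (6), $U-U_*$ is a quadratic polynomial on $I$. It vanishes at both endpoints, and its derivative vanishes at one of them. Hence $U=U_*$. □

The same tools reduce a tracking problem of the type considered in [5] to a convex problem in one variable.

**Corollary 5.2:** *Suppose that neither wall is flat, $\ell>0$ and $M>1/\ell$. Let $z_d\in\mathbf L^2(\Omega)$ and $\alpha>0$, and let $(y^\nu,u^\nu)$ minimize*

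$$\frac12\|y-z_d\|^2+\frac\alpha{2\nu^2}\|u\|^2$$

*among all feasible pairs. Then $y^\nu\to Ue_1$ in $\mathbf H^1(\Omega)$ and $u^\nu/\nu\to-U''e_1$ in $\mathbf L^2(\Omega)$, where $U$, extended by zero, is the unique solution of*

$$\min\ \frac12\|Ue_1-z_d\|^2+\frac\alpha2\int_I(U'')^2,\qquad U\in H_0^2(I),\quad 0\le U\le M,\quad\int_IU=1.$$

*Proof:* The limit problem is strictly convex and has admissible profiles. Each of them gives a feasible pair $(Ue_1,-\nu U''e_1)$ with the same cost. In particular, $\|u^\nu\|\le C\nu$.

By Theorems 3.1 and 4.1, every limit profile is admissible. Since $\int_{\{U>0\}}U''=0$,

$$\|g\|^2\ge\int_{\{U>0\}}(U''+G)^2=\int_I(U'')^2+G^2\,|\{U>0\}|.$$

Hence the limit profile is the minimizer, $G=0$ and $g=-U''e_1$. The norms of the rescaled controls converge, which gives strong convergence. □

Finally, the order of the cost changes when the channel contains no horizontal strip.

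**Theorem 5.3:** *Let $\ell\le0$. There is $c_0>0$ such that $m(\nu)\ge c_0\nu^{3/5}$ for small $\nu$. If $M$ is sufficiently large, depending on $\Omega$, then also $m(\nu)\le C\nu^{1/4}$ for small $\nu$.*

*Proof:* If $\|y_2\|$ tended to zero along feasible pairs, a subsequence of the stream functions would converge to a Lipschitz function of $x_2$. It would equal zero for $x_2\le\max h_-$ and one for $x_2\ge\min h_+$, which is impossible. Lemma 2.2 therefore gives $F\ge C^{-1}\nu^{-2/5}$, and the lower bound follows.

For the upper bound, let $\psi_0$ be harmonic, with values $0$ on $\Gamma_-$ and $1$ on $\Gamma_+$. By Hopf's lemma and the maximum principle, $\partial_2\psi_0>0$. Let $\eta$ be a smooth cut-off at scale $\sqrt\nu$ that vanishes at $0$ and $1$ and equals one on $[\sqrt\nu,1-\sqrt\nu]$. With $\lambda=1/\int_0^1\eta$, put

$$y=\lambda\eta(\psi_0)\nabla^\perp\psi_0,\qquad p=-\tfrac12\lambda^2|\nabla\psi_0|^2,\qquad G=0.$$

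For large $M$ this state is feasible, with control

$$u=\tfrac12\lambda^2\big(\eta(\psi_0)^2-1\big)\nabla|\nabla\psi_0|^2-\nu\Delta y.$$

This control is uniformly bounded and supported in a set of area $O(\sqrt\nu)$. □

We have not determined the exact order of $m(\nu)$ for $\ell\le0$.
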